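Claude

*Autonomous unpublished manuscript*

Research Note

# The best shape of a tube around the kilter line for minimum cost flows

**KEYWORDS** Minimum cost-flow problem; Out-of-kilter; Approximate optimality; Proximity; Lower bounds.

**Abstract.** The Geometric-DMCF algorithm of Ghiyasvand (2016) keeps every arc in a strip around its kilter line, and halves the strip using at most $m$ potential updates. We determine how much can be gained by choosing the updates better, or by replacing the strip with a tube of any other shape, the same for all arcs. For simple networks with $n$ nodes and $m\ge n$ arcs, we count straight moves of the circulation and the potential. The moves must stay in the initial tube enlarged by a fixed factor $K\ge3$. In the worst case, the strip needs $\Theta(m)$ moves per phase, and no shape has a larger order. The best order is attained by a power law and equals
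$$\Theta\Big(\min\big\{\sqrt m,\ n^{2/3}\log^{1/3}(2+m/n^{4/3})\big\}\Big).$$
The lower bounds hold for every fixed $K\ge1$, even if changes of the flow alone are free. The upper bounds show that short sequences of moves exist; they are not running times.

## 1. Introduction

Many algorithms for the minimum cost-flow problem improve an approximately optimal solution in phases. They include the cost-scaling algorithm of Goldberg and Tarjan [1], the dual algorithms of Ervolina and McCormick [2] and Shigeno et al. [3], and interior point methods [4,5]. The book [6] covers the classical theory. For polynomially bounded integer data, the problem can now be solved in almost-linear time [7], and near-linear expected time has been announced [8].

The out-of-kilter method [9,10] draws each arc as a point whose coordinates are its flow and its reduced cost. A solution is optimal when every point lies on a staircase, the kilter line of the arc. An approximate optimality concept is then a tube around this line. The $\delta$-optimality of [2,3] thickens the line horizontally, and the $\varepsilon$-optimality of [1,11] thickens it vertically. Bounding the complementarity products, as in [4], gives a tube bounded by hyperbolas.

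Ghiyasvand [12] uses this picture to implement a phase for the horizontal strip. Each iteration updates the potential by one shortest-path computation and then augments along one cycle. After at most $m$ iterations, the strip has half its width. We ask whether other updates, or another tube, would need fewer iterations.

The closest lower bounds that we know concern either particular algorithms [13,14] or neighborhoods of the central path of a linear program [15,16]. Deza et al. [15] nearly match the square-root iteration bound of path-following methods. From Allamigeon et al. [16] we take the idea of counting the segments of an arbitrary polygonal path in a neighborhood. We know of no earlier bound that covers all shapes of tube, or identifies the best one.

Section 2 gives the model. Sections 3.1–3.3 bound the number of moves for an arbitrary tube, Section 3.4 finds the best tube, and Section 4 concludes.

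### 1.1. Contribution of this paper

A shape is described by a gauge $\kappa(h,v)$, which combines a flow error $h$ and a reduced-cost error $v$. We associate a proximity constant $P_\kappa(n,m)$ with each gauge and prove three facts.

1. The worst-case number of moves in a phase is $P_\kappa$, up to constant factors and a doubling of $n$ and $m$ (Theorems 3.3 and 3.5).
2. For each gauge, some power gauge $h^av^{1-a}$ has a proximity constant that is no larger (Lemma 3.6).
3. The power gauges need the following numbers of moves, for fixed $a$ and fixed $K\ge3$ (Theorem 3.9).

| Exponent | Moves per phase |
|---|---|
| $a=1$ (the strip of [12]) | $\Theta(m)$ |
| $1/2\le a<1$ | $\Theta(m^a)$ |
| $1/3<a<1/2$ | $\Theta(n^{1-a}(m/n)^{3a-1})$ |
| $a=1/3$ | $\Theta(n^{2/3}\log^{1/3}(2m/n))$ |
| $0\le a<1/3$ | $\Theta(n^{1-a})$ |

The upper bounds at $a=0,\frac12,1$ have the orders familiar from [1], [4], and [12], respectively. When $m=\Theta(n^2)$, all three concepts need $\Theta(n)$ moves or more, while $h^{1/3}v^{2/3}$ needs only $\Theta(n^{2/3}\log^{1/3}n)$. No other shape improves on this.

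The quantity $\min\{\sqrt m,n^{2/3}\}$ is known from maximum flows [17,18]. In the present problem, the extra logarithmic factor is necessary. Theorem 3.4 gives one family of networks, with small integer data, that forces $\Omega(\sqrt m)=\Omega(n^{2/3})$ moves within three phases for all shapes at once. It uses the layered graphs familiar from [17].

## 2. Preliminaries

### 2.1. Notations and definitions

All directed graphs $(N,A)$ are *simple*: they have no loops and, as in [12, Section 3.2], at most one arc joins two nodes. We write $r^+=\max\{r,0\}$ and $r^-=\max\{-r,0\}$.

An *$s$–$t$ flow of value $F$* is a vector $y\in\mathbb R^A$ with net outflow $F$ at $s$, $-F$ at $t$, and zero elsewhere. Its entries may have either sign. A *circulation* has zero net outflow everywhere. The *tension* of $p\in\mathbb R^N$ is $z_{ij}=p_i-p_j$. For an $s$–$t$ flow of value $F$,
$$\sum_{e\in A}y_ez_e=F\,(p_s-p_t).\tag{1}$$

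A *gauge* is a function $\kappa:(0,\infty)^2\to(0,\infty)$ that is nondecreasing in both arguments and satisfies $\kappa(\lambda h,\lambda v)=\lambda\kappa(h,v)$ for $\lambda>0$. We put $\kappa(h,\infty)=\sup_v\kappa(h,v)$, and $\kappa=0$ whenever an argument is zero.

Every nonempty, proper, downward closed region $\mathcal T\subset(0,\infty)^2$ defines a gauge, namely $\inf\{\lambda>0:(h,v)\in\lambda\mathcal T\}$. Thus no convexity or smoothness is assumed.

### 2.2. Minimum cost-flow problem

A network has finite real bounds $l\le u$ and real costs $c$. The problem is to minimize $\sum c_ex_e$ over circulations with $l\le x\le u$. We assume that it is feasible.

A *pair* $(x,\pi)$ consists of a circulation, which may violate the bounds, and a potential. The reduced cost of $i\to j$ is $r_{ij}=c_{ij}-\pi_i+\pi_j$. Omitting the subscript $e$, the *kilter line* of an arc is
$$L=\{(x,r):\ l\le x\le u,\quad r>0\Rightarrow x=l,\quad r<0\Rightarrow x=u\}.$$
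A pair is *optimal* if every arc lies on its kilter line. By linear programming duality, each minimum cost flow belongs to an optimal pair [6].

The *kilter number* of an arc is
$$\chi=\max\big\{\kappa((x-l)^+,r^+),\ \kappa((u-x)^+,r^-),\ \kappa((x-u)^+,\infty),\ \kappa((l-x)^+,\infty)\big\}.\tag{2}$$
It measures the largest rectangle between the point and the line. In particular,
$$(x^*,r^*)\in L,\quad (x-x^*)(r-r^*)>0\quad\Longrightarrow\quad\kappa(|x-x^*|,|r-r^*|)\le\chi.\tag{3}$$
Indeed, suppose that $x>x^*$ and $r>r^*$. If $x^*<u$, then $r^*\ge0$ and the first term of (2) applies. If $x^*=u$, the third term applies. The other case is symmetric.

A pair is *$\delta$-optimal* if $\chi_e\le\delta$ for all arcs. For $\kappa=h$, this is Relation (6) of [12]. For $\kappa=v$, it is $\varepsilon$-optimality with $\varepsilon=\delta$. For $\kappa=\sqrt{hv}$, it requires feasibility and bounds each complementarity product by $\delta^2$.

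A *move* is a line segment between two pairs, and a *walk* is a sequence of consecutive moves. A move may change $x$, $\pi$, or both.

**Definition 2.1.** Let $K\ge1$. A *phase* is a walk from a $\delta$-optimal pair to a $\delta/2$-optimal pair, all of whose points are $K\delta$-optimal. We denote by $M_\kappa(n,m,K)$ the worst-case number of moves in a shortest phase. The worst case is over all $\delta>0$, all networks with at most $n$ nodes and $m$ arcs, and all $\delta$-optimal starting pairs.

Procedure 1 of [12] is such a phase, with $\kappa=h$, $K=1$, and at most $2m$ moves. Its potential updates never increase the horizontal distance of an arc from its line. Its augmentations shift an arc by half the initial tolerance, either toward its line or away from a point on it.

## 3. The number of moves in a phase

### 3.1. The framework

A *driver* on a simple digraph is an $s$–$t$ flow $y$ of value $F>0$, together with a vector $p$ of *drop* $T=p_s-p_t>0$. With $z$ the tension of $p$, its *size* is
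$$\sigma=\max\{\kappa(|y_e|,|z_e|):\ y_ez_e>0\}.$$
By (1), the maximum is over a nonempty set. Reversing arcs, we may assume $y\ge0$ when convenient.

For $n\ge2$ and $m\ge1$, define the *proximity constant*
$$P_\kappa(n,m)=\sup\ \kappa(F,T)/\sigma,$$
where the supremum is over drivers with at most $n$ nodes and $m$ arcs. Part (b) of the next lemma explains the name. For $\kappa=v$ and $\kappa=h$, it is the principle behind the arc-fixing arguments of [11] and [2].

**Lemma 3.1.** Let $P=P_\kappa(n,m)$.

(a) $1\le P\le\min\{m,n^2/2\}$.

(b) On a digraph with at most $n$ nodes and $m$ arcs, let $y$ be a circulation and $z$ a tension. If $\kappa(|y_e|,|z_e|)\le\varepsilon$ whenever $y_ez_e>0$, then $\kappa(|y_e|,|z_e|)\le P\varepsilon$ for every arc.

**Proof.** (a) A single arc gives $P\ge1$. Consider a driver with $y\ge0$ and $m_0\le\min\{m,n^2/2\}$ arcs. Each $s$–$t$ cut has a forward arc with flow at least $F/m_0$, so some directed $s$–$t$ path consists of such arcs. One of its arcs has $z_e\ge T/m_0$. Hence $\sigma\ge\kappa(F,T)/m_0$.

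(b) Only arcs with $y_ez_e<0$ need attention. Deleting such an arc leaves a driver between its ends, with value $|y_e|$, drop $|z_e|$, and size at most $\varepsilon$. ■

### 3.2. The staircase network

Given a driver with $y\ge0$ and an integer $k\ge1$, put
$$h_0=\frac F{18k},\qquad v_0=\frac T{18k},\qquad B=(5k+1)h_0,\qquad q=\lceil\sqrt k\rceil.$$
Add nodes $t_1,\dots,t_q,s_1,\dots,s_q$. The *staircase network* has three kinds of arcs.

- Each *driver arc* $e$ has bounds $[0,y_e]$ and cost $-z_e$.
- The *connectors* $t\to t_i$ and $s_i\to s$ have bounds $[-B,B]$ and cost $0$.
- The *steps* are any $k$ distinct arcs of the form $t_i\to s_{i'}$. Step $j$ has bounds $[0,4h_0]$ and cost $(6j-3)v_0$, for $j=1,\dots,k$.

The network is simple and feasible. The pair $(x,\pi)=(0,0)$ is $\sigma$-optimal, since only driver arcs with $y_ez_e>0$ are off their lines.

For any pair, let $\Phi$ be the total flow on the steps, and let $\tau=\pi_t-\pi_s$. On the driver arcs,
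$$x\text{ is an $s$–$t$ flow of value }\Phi,\qquad -r\text{ is the tension of }p+\pi,\text{ whose drop is }T-\tau.\tag{4}$$

Call a pair *close* if every arc satisfies
$$l-h_0<x<u+h_0,\qquad r\ge v_0\Rightarrow x<l+h_0,\qquad r\le-v_0\Rightarrow x>u-h_0.\tag{5}$$
By (2), a pair is close whenever all its kilter numbers are less than $\kappa(h_0,v_0)$.

**Lemma 3.2.** Every close pair has $\Phi<5F/18$. If a walk through close pairs starts at $(0,0)$ and ends with $\tau>T/3$, then more than $k/2$ of its moves change $\pi$.

**Proof.** By (5), the flow $x_j$ on step $j$ lies in $(-h_0,5h_0)$. This gives $\Phi<5kh_0=5F/18$. It also bounds the absolute flow on each connector by $5kh_0=B-h_0$. Therefore, by (5), each connector has $|r|<v_0$.

The reduced costs on the path from $t$ to $s$ through step $j$ sum to $(6j-3)v_0-\tau$. So the reduced cost of step $j$ differs from this number by less than $2v_0$. Using (5) again,
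$$\tau\le6(j-1)v_0\Rightarrow x_j<h_0,\qquad \tau\ge6jv_0\Rightarrow x_j>3h_0.$$

Suppose that one move contains points with $\tau=6(j-1)v_0$ and $\tau=6(j+1)v_0$. Along this move, $x_j$ is an affine function of $\tau$. It is less than $h_0$ at the first point and greater than $3h_0$ midway. Hence it exceeds $5h_0$ at the second point, a contradiction.

Apply this with $j=1,3,5,\dots$. By induction, after $i\le k/2$ moves that change $\pi$, we have $\tau\le12iv_0\le T/3$. ■

**Theorem 3.3.** For every gauge and every $K\ge1$,
$$M_\kappa(2n,2m,K)\ge\frac{P_\kappa(n,m)}{48K}.$$
The bound holds even if only moves that change $\pi$ are counted.

**Proof.** Let $P=P_\kappa(n,m)$ and $k=\lfloor P/(24K)\rfloor$. If $k=0$, it suffices to force one change of $\pi$. A single arc with bounds $[0,1]$ and cost $-1$ does so, starting from $(0,0)$ with $\delta=\kappa(1,1)$.

Suppose that $k\ge1$. Choose a driver with $y\ge0$, $\sigma=1$, and $\kappa(F,T)>3P/4$, and build its staircase network. By Lemma 3.1(a), this adds $2q\le n$ nodes and $k+2q\le m$ arcs.

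Consider a phase from $(0,0)$ with $\delta=1$. Since $\kappa(h_0,v_0)>P/(24k)\ge K$, all its points are close. We claim that its last pair has $\tau>T/3$.

Otherwise, (4) shows that $(y-x,\ p+\pi)$ is a driver on the original digraph, with value at least $2F/3$ and drop at least $2T/3$. The point $(y_e,0)$ lies on the kilter line of driver arc $e$. So, by (3), the new driver has size at most $1/2$. This gives
$$P\ge\frac{(2/3)\,\kappa(F,T)}{1/2}>P,$$
which is impossible.

By Lemma 3.2, at least $(k+1)/2>P/(48K)$ moves change $\pi$. ■

The network in this proof depends on the gauge and may have real data. The next example serves all gauges and satisfies the similarity assumption of [12].

**Theorem 3.4.** Let $K$ be a positive integer and $w$ a positive multiple of $6K$. There is a simple network with $\Theta(w^3)$ nodes, $\Theta(w^4)$ arcs, and integer data of absolute value at most $w^2$, that has the following property. For every gauge, $(0,0)$ is $\delta$-optimal with $\delta=\kappa(1,1)$. Every walk from it to a $\delta/8$-optimal pair, through $K\delta$-optimal pairs, has more than $w^2/(72K)$ moves that change $\pi$.

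**Proof.** Take $w^2+1$ layers of $w$ nodes. Join consecutive layers by all possible forward arcs, with $y_e=z_e=1$. Join $s$ to the first layer, and the last layer to $t$, by arcs with $y_e=w$ and $z_e=0$. This is a driver with $F=T=w^2$ and size $\delta$.

Build its staircase network with $k=w^2/(36K)$. Then $h_0=v_0=2K$, so the data are as stated and all points of the walk are close.

Consider the last pair, and note that $\kappa(h,v)\ge\delta\min\{h,v\}$. Suppose that a driver arc has $r_e>0$ and $x_e>y_e/2\ge1/2$. Then (2) gives $r_e\le1/8$ and $x_e\le y_e+1/8$. The case $r_e<0$, $x_e<y_e/2$ is symmetric. So every driver arc satisfies $(x_e-y_e/2)r_e\le5y_e/64$. By (1) and (4),
$$(F/2-\Phi)(T-\tau)=\sum_e(x_e-y_e/2)r_e\le\tfrac5{64}(w^4+2w^2)<\tfrac19w^4.$$
If $\tau\le T/3$, the left side would exceed $\frac29\cdot\frac23w^4>\frac19w^4$. Hence $\tau>T/3$, and Lemma 3.2 applies. ■

### 3.3. A matching walk

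**Theorem 3.5.** Let $K\ge3$, and consider a feasible network with at most $n$ nodes and $m$ arcs. From any $\delta$-optimal pair, an optimal pair can be reached through $K\delta$-optimal pairs in at most $2\lceil6P_\kappa(n,m)/K\rceil$ moves. Each move changes only $x$ or only $\pi$.

**Proof.** We deform each kilter line so that it passes through the starting point, and then undo the deformation in equal steps.

*The deformed lines.* Let $(x^0,r^0)$ be the starting point of an arc. Reversing the arc preserves its kilter number, so we may assume $r^0\ge0$. For $0\le\lambda\le1$, put
$$l^\lambda=l-\lambda(l-x^0)^+,\qquad u^\lambda=u+\lambda(x^0-u)^+,\qquad\omega=(l-x^0)^++(x^0-u)^+.$$
If $r^0>0$ and $x^0>l$, put
$$h=x^0-l,\qquad v=r^0,\qquad g^\lambda(x)=\frac vh\,(l+2\lambda h-x)^+.$$
Otherwise, put $h=v=0$ and $g^\lambda=0$. By (2), $\kappa(h,v)\le\delta$ and $\kappa(\omega,\infty)\le\delta$.

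Let $L^\lambda$ consist of the points $(x,r)$ for which $(x,r-g^\lambda(x))$ lies on the kilter line of the bounds $[l^\lambda,u^\lambda]$. Then $L^0=L$ and $(x^0,r^0)\in L^1$. Every point of $L^\lambda$ satisfies $l-\omega\le x\le u+\omega$, and
$$x<u\Rightarrow r\ge0,\qquad x>l\Rightarrow r\le2v,\qquad x>l+2h\Rightarrow r\le0.\tag{6}$$

For each $\lambda$, some pair has all its arcs on their lines $L^\lambda$. To see this, minimize $\sum_e\big(c_ex_e-\int_0^{x_e}g_e^\lambda\big)$ over circulations with $l^\lambda\le x\le u^\lambda$. This compact set contains $\lambda x^0+(1-\lambda)\bar x$ for any feasible circulation $\bar x$. A minimizer $x$ is also optimal for the linear costs $c_e-g^\lambda_e(x_e)$, and duality provides the potential.

Let $P=P_\kappa(n,m)$ and $J=\lceil6P/K\rceil$. Choose such pairs for $\lambda=1,1-1/J,\dots,0$, beginning with the given pair. The last one is optimal.

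*Consecutive pairs.* Let $\Delta x$ and $\Delta r$ be the differences between two consecutive pairs. We show that every arc satisfies
$$\kappa(|\Delta x|,|\Delta r|)\le2P\delta/J\le K\delta/3.\tag{7}$$
Here $\Delta x$ is a circulation and $\Delta r$ is a tension. By Lemma 3.1(b), it suffices to prove the bound $2\delta/J$ for arcs with $\Delta x\,\Delta r>0$.

Name the two points of such an arc $(x,r)\in L^\lambda$ and $(x',r')\in L^{\lambda'}$, with $x>x'$ and $r>r'$. Put $\bar r=r-g^\lambda(x)$ and $\bar r'=r'-g^{\lambda'}(x')$.

(i) $\bar r>\bar r'$. Then $\bar r>0$ or $\bar r'<0$, so $x=l^\lambda$ or $x'=u^{\lambda'}$. In both cases $x-x'\le\omega/J$, which gives the bound $\kappa(\omega/J,\infty)\le\delta/J$.

(ii) $\bar r\le\bar r'$. Then $0<r-r'\le g^\lambda(x)-g^{\lambda'}(x')$. In particular $g^\lambda(x)>0$, so
$$r-r'\le\frac vh\Big(\frac{2h}J-(x-x')\Big).$$
Hence $x-x'\le2h/J$ and $r-r'\le2v/J$, which gives the bound $2\delta/J$.

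This proves (7).

*The moves.* Between consecutive pairs, change first $x$ and then $\pi$. Each arc stays in the axis-parallel rectangle spanned by its two points. Let $(\xi,\eta)$ lie in this rectangle. We bound the four terms of (2) at $(\xi,\eta)$. The last two are at most $\kappa(\omega,\infty)\le\delta$.

For the second term, suppose that $\xi<u$ and $\eta<0$. By (6), one of the two points has $x\le\xi$ and $r\ge0$, and the other has $r\le\eta$ and $x\ge u$. So the term is at most $\kappa(|\Delta x|,|\Delta r|)$.

For the first term, suppose that $\xi>l$ and $\eta>0$. Among the two points, choose $(x,r)$ with $x\ge\xi$, and $(x',r')$ with $r'\ge\eta$.

- If $\xi-l>3h$, then (6) gives $r\le0$ and $x'\le l+2h$. So $|\Delta x|\ge(\xi-l)/3$ and $|\Delta r|\ge\eta$.
- If $\eta>3v$, then (6) gives $r\le2v$ and $x'\le l$. So $|\Delta x|\ge\xi-l$ and $|\Delta r|\ge\eta/3$.
- Otherwise, the term is at most $\kappa(3h,3v)\le3\delta$.

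By (7), the term is at most $K\delta$ in every case. ■

### 3.4. The best gauge

For $0\le a\le1$, let $P_a$ be the proximity constant of the gauge $h^av^{1-a}$. The next proof uses the standard device of touching a function from above by a parabola.

**Lemma 3.6.** For every gauge $\kappa$, there is $a\in[0,1]$ such that $P_\kappa(n,m)\ge P_a(n,m)$ for all $n$ and $m$.

**Proof.** Put $\varphi(\theta)=\ln\kappa(\exp\theta,1)$, so that $\kappa(h,v)=v\exp\varphi(\ln(h/v))$. The function $\varphi$ is nondecreasing, and $\varphi(\theta)-\theta$ is nonincreasing.

For $\varepsilon>0$, let $\theta_\varepsilon$ maximize $\varphi(\theta)-\varepsilon\theta^2$, and put $a_\varepsilon=2\varepsilon\theta_\varepsilon$. Then
$$\varphi(\theta_\varepsilon+\theta)\le\varphi(\theta_\varepsilon)+a_\varepsilon\theta+\varepsilon\theta^2\quad\text{for all }\theta.\tag{8}$$
Letting $\theta\to0$ from each side shows that $0\le a_\varepsilon\le1$. Choose a sequence $\varepsilon\to0$ along which $a_\varepsilon$ converges, and call the limit $a$.

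Take any driver with $y\ge0$, and multiply its flow by $\mu=(T/F)\exp\theta_\varepsilon$. For an arc with $y_e,z_e>0$, put $\theta_e=\ln(y_eT/(z_eF))$. By (8),
$$\frac{\kappa(\mu F,T)}{\kappa(\mu y_e,z_e)}\ge\Big(\frac F{y_e}\Big)^{a_\varepsilon}\Big(\frac T{z_e}\Big)^{1-a_\varepsilon}\exp(-\varepsilon\theta_e^2).$$
The minimum of the left side over these arcs is at most $P_\kappa$. Let $\varepsilon\to0$, and then take the supremum over drivers. ■

From now on, $n\ge4$, $n\le m\le n(n-1)/2$, and $d=\lceil m/n\rceil$. For $0<a\le1/2$, put
$$S_a=\sum_{\ell=1}^d\ell^{\,2-1/a},\qquad Q_a=n^{1-a}S_a^{\,a}.$$
The terms of $S_a$ are nonincreasing. The next proof measures arcs by their span in a node order, as is also done in [19]. Its covering step comes from the one-dimensional maximal inequality.

**Lemma 3.7.** We have $P_0=n-1$. For $0<a\le1/2$, we have $Q_a/4\le P_a\le4Q_a$. For $1/2\le a\le1$, we have $P_a=\Theta(m^a)$, with absolute constants.

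**Proof.** For $a=0$, the path in the proof of Lemma 3.1(a) has at most $n-1$ arcs, which gives $P_0\le n-1$. A path with unit tensions attains this bound. Now let $a>0$ and $\beta=(1-a)/a$.

*Upper bounds.* Take a driver with $y\ge0$ and $\sigma=1$. Call an arc *descending* if $y_e,z_e>0$. Such an arc has $y_e\le z_e^{-\beta}$.

For each level $\theta\in(p_t,p_s)$, the set $\{i:p_i>\theta\}$ separates $s$ from $t$. Hence
$$F\le\sum\{z_{ij}^{-\beta}:\ i\to j\text{ is descending and }p_j\le\theta<p_i\}.\tag{9}$$

If $a\ge1/2$, then $\beta\le1$. Integrating (9) over all levels gives
$$FT\le\sum_{e\text{ descending}} z_e^{-\beta}\min\{z_e,T\}\le mT^{1-\beta}.$$
Thus $F^aT^{1-a}\le m^a$.

If $a\le1/2$, then $\beta\ge1$. Number the nodes in nonincreasing order of $p$. A descending arc $i\to j$ covers the gaps $i,\dots,j-1$ between consecutive nodes, and has *span* $\ell_e=j-i$. Call it *crowded* if $z_e<\ell_eT/(4n)$.

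Choose a minimal family of crowded arcs that covers the same gaps as all crowded arcs. Among three intervals with a common element, one lies in the union of the other two. So the family covers each gap at most twice, and its spans sum to at most $2n$. Consequently, the levels crossed by crowded arcs have measure at most $T/2$.

Integrate (9) over the remaining levels. Summing over descending arcs that are not crowded, we get
$$\frac{FT}2\le\sum z_e^{1-\beta}\le\Big(\frac{4n}T\Big)^{\beta-1}\sum\ell_e^{1-\beta}\le\Big(\frac{4n}T\Big)^{\beta-1}nS_a.$$
The last inequality holds because the digraph is simple: at most $n$ arcs have any given span, and there are at most $nd$ arcs in all. Therefore $FT^\beta\le(4n)^\beta S_a$, and $F^aT^{1-a}\le4Q_a$.

*Lower bounds.* For $a\ge1/2$, use the layered driver of Theorem 3.4 with only two layers, each of $w=\lfloor\min\{n/2-1,\sqrt{m/3}\}\rfloor$ nodes. It has $\sigma=T=1$ and $F=w^2=\Omega(m)$.

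For $a\le1/2$, let $b=\max\{1,\lfloor m/(2n)\rfloor\}$, so that $d/4\le b\le n/4$. Take nodes $1,\dots,n-2$ with $p_i=-i$. For each $\ell\le b$, include all arcs $i\to i+\ell$, with flow $\ell^{-\beta}$. The arcs of span $\ell$ form $\ell$ paths from the first $\ell$ nodes to the last $\ell$ nodes.

Supply these paths by arcs from $s$ to the first $b$ nodes, and drain them by arcs from the last $b$ nodes to $t$. Put $p_s=-b$ and $p_t=-(n-1-b)$, so that none of the added arcs is descending. The driver has at most $bn\le m$ arcs, and
$$\sigma=1,\qquad T=n-1-2b\ge n/4,\qquad F=\sum_{\ell\le b}\ell^{1-\beta}\ge S_a/4.$$
Hence $P_a\ge Q_a/4$. ■

Define
$$\Lambda(n,m)=\min\big\{\sqrt m,\ n^{2/3}\ln^{1/3}(2+m/n^{4/3})\big\}.$$

**Lemma 3.8.** $\inf_{0\le a\le1}P_a=\Theta(\Lambda)$, and this order is attained by some $a\in(1/3,1/2]$.

**Proof.** For $a=0$ and $a\ge1/2$, Lemma 3.7 gives $P_a=\Omega(\sqrt m)$. For the other exponents, put $\gamma=3-1/a$ and $\rho=d/n^{1/3}=\Theta(m/n^{4/3})$. Then
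$$Q_a=n^{2/3}W^a,\qquad W=\sum_{\ell=1}^d\frac1\ell\Big(\frac\ell{n^{1/3}}\Big)^\gamma.$$

(i) $1/3\le a\le1/2$. Here $0\le\gamma\le1$. Bounding each term by the last one gives $W\ge\rho^\gamma$. If $\rho\le1$, then $Q_a\ge n^{2/3}\sqrt\rho\ge\sqrt m$. If $\rho>1$, then $W\ge1$, and the terms with $\ell\ge n^{1/3}$ give $W\ge\ln(\rho/2)$. So $Q_a\ge n^{2/3}W^{1/3}=\Omega(\Lambda)$.

(ii) $0<a<1/3$. Put $w=\min\{d,\lfloor n^{1/4}\rfloor\}$ and $H=\sum_{\ell\le w}1/\ell$. Since $\gamma<0$, we have $S_a\ge w^\gamma H$. Since $w^3H\le n$, it follows that
$$Q_a\ge n^{2/3}H^{1/3}\Big(\frac n{w^3H}\Big)^{1/3-a}\ge n^{2/3}H^{1/3}.$$
If $w=\lfloor n^{1/4}\rfloor$, then $H\ge\frac14\ln n$. Otherwise $m\le n^{4/3}$, and $Q_a\ge\sqrt m$. In both cases $Q_a=\Omega(\Lambda)$.

It remains to attain the bound. If $\rho\le3$, then $\Lambda=\Theta(\sqrt m)$, and we take $a=1/2$.

If $\rho>3$, then $\Lambda=\Theta(n^{2/3}\ln^{1/3}\rho)$. Take $\gamma=1/\ln\rho<1$ and $a=1/(3-\gamma)$. Comparison with an integral gives $W\le\rho^\gamma/\gamma\le3/\gamma$. Also $a\le1/3+\gamma/6$ and $(3/\gamma)^\gamma\le3$. Hence $W^a\le3^{1/6}(3\ln\rho)^{1/3}$, and $Q_a=O(\Lambda)$. ■

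These bounds combine into the main result.

**Theorem 3.9.** Let $n\ge8$ and $n\le m\le n(n-1)/2$. In (a)–(c), all implied constants are absolute.

(a) For every gauge and every $K\ge1$, $M_\kappa(n,m,K)=\Omega(\Lambda(n,m)/K)$.

(b) Some power gauge, depending on $n$ and $m$, has $M_\kappa(n,m,K)=O(1+\Lambda(n,m)/K)$ for every $K\ge3$.

(c) The strip $\kappa=h$ has $M_\kappa(n,m,K)=\Omega(m/K)$ for every $K\ge1$. Every gauge has $M_\kappa(n,m,K)=O(1+m/K)$ for $K\ge3$.

(d) For fixed $a$ and fixed $K\ge3$, the gauge $h^av^{1-a}$ needs the number of moves listed in Section 1.1.

The lower bounds hold even if only moves that change $\pi$ are counted.

**Proof.** For the lower bounds, apply Theorem 3.3 with $n'=\lfloor n/2\rfloor$ and $m'=\min\{\lfloor m/2\rfloor,n'(n'-1)/2\}$. This changes $\Lambda$, and the estimates of Lemma 3.7, by constant factors only. For the upper bounds, apply Theorem 3.5.

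Part (a) now follows from Lemmas 3.6 and 3.8, part (b) from Lemma 3.8, and part (c) from Lemmas 3.1 and 3.7. For (d), use Lemma 3.7. The sum $S_a$ is $\Theta(1)$ for $a<1/3$, $\Theta(\log2d)$ for $a=1/3$, and $\Theta(d^{3-1/a})$ for $1/3<a\le1/2$. ■

## 4. Conclusion

The bound of $m$ potential updates per phase in [12] has the best possible order for the horizontal strip. It remains so with arbitrary potential updates, free flow computations, and a strip widened by any constant factor. Changing the shape of the tube reduces the number of moves to $\Theta(\Lambda(n,m))$, for a fixed widening factor of at least three, and no shape reduces it further.

These results count moves for a tube shared by all arcs. They do not bound the number of phases or the running time, and the walks of Theorem 3.5 are defined through auxiliary convex flow problems. They also do not cover data-dependent arc weights, with which Lee and Sidford [5] obtain $\tilde O(\sqrt n)$ iterations. Theorem 3.9(a) shows that no choice of a common shape can match that bound on dense networks.
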